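\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{algsub}{Algorithm Substitutes}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Confidence Intervals for Factorial Experiments\\ when the Signs of Interactions are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence intervals for the $2^m$ cell means of an experiment with $m$ binary treatments, $N$ units and Gaussian errors of known variance $\sigma^2$. Some pairs of treatments are known to be substitutes or complements, whatever the status of the other treatments. Without such knowledge, valid intervals need a sample size of order $2^m$. If all pairs are substitutes, or all are complements, we construct a design and intervals that are valid for interactions of any order and size. Their expected length is at most of order $\sigma\sqrt{(m+k^2\log m)/N}+\epsilon$ when the response is uniformly within $\epsilon$ of one whose interactions lie on an unknown graph with $k$ edges and bounded degree. No nonsequential design improves this rate, for $k$ up to a stated power of $m$ and $\epsilon$ below an exponentially large threshold. For an arbitrary pattern of known signs, let $D$ be the dimension of the model that sets the signed interactions to zero. The sample size at which valid intervals become short on that model lies between orders $D$ and $D^4$. When every pair is signed it is at most of order $m^2$, and some patterns require order $m^2/\log^4m$. These results concern the normal means problem. The intervals for substitutes or complements extend to fractional designs with polynomially many units and sub-Gaussian errors of known scale.

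\bigskip
\noindent\textsc{Keywords: confidence intervals, adaptive inference, sign restrictions, factorial designs, submodularity}
\end{abstract}

\section{Introduction}

Suppose a researcher has $m$ treatments that can be given in any combination and wants to learn what each combination does. The ``short'' regression on a constant and $m$ treatment indicators estimates all $2^m$ cell means with standard errors of order $\sigma\sqrt{m/N}$. Its confidence intervals (CIs) can fail if the treatments interact. The ``long'' regression includes every interaction and is always valid, but its standard errors are $\sigma\sqrt{2^m/N}$. The researcher seldom knows that the interactions are zero, but may well know their direction. For instance, treatments that work through a common channel with diminishing returns are substitutes.

Ketz and McCloskey (2021) show that known signs of nuisance parameters can shorten a CI near the point where those parameters vanish. Their leading example is a $2\times2$ factorial experiment with signed main effects. Here we ask how much of the exponential gap between the two regressions can be closed by knowledge of signs, if the experiment is designed with that knowledge in mind. We find that signs of \emph{interactions} can close all of it. Throughout, a pair of treatments is signed if the direction of its interaction is known and is the same in every configuration of the other treatments. Our main results are for Gaussian errors with known variance.

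Suppose first that all pairs are substitutes, or that all are complements. Add to a balanced factorial design one arm with no treatment and one arm with every treatment. A single estimable contrast then bounds the bias of the short regression in all $2^m$ cells, with a constant that does not depend on $m$. Widening the usual CI by an estimate of this contrast makes it valid for interactions of any order and magnitude. When the response is in fact additive, the relative cost of the widening for a cell mean can be made arbitrarily small as $m\to\infty$.

Theorem \ref{thm:upper} extends this construction to model selection. Suppose the response is uniformly within $\epsilon$ of one whose interactions lie on a graph with $k$ edges and degree at most a fixed $d$. Without knowing $\epsilon$, $k$ or the graph, our CI for a cell mean has expected length at most of order
\[
\sigma\sqrt{\frac{m+k^2\log m}{N}}+\epsilon .
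\]
Its coverage relies on the signs alone. Theorem \ref{thm:lower} shows that no nonsequential design improves this rate, provided $k\le m^{\zeta}$ with $\zeta<d/(d+1)$ and $\epsilon\le e^{m/16}\sigma/\sqrt N$.

We then let each pair be a pair of substitutes, a pair of complements, or unsigned. Let $D$ be the number of parameters left if the signed interactions are set to zero. A researcher who knew them to be zero would need a sample size of order $D$. Theorem \ref{thm:general} shows that a researcher who knows only their signs can be equally precise, when they are in fact zero, with a sample size of order at most $D^4$. This holds for every pattern of signs. If every pair is signed, order $m^2$ suffices, and for some patterns it is necessary up to logarithmic factors.

\subsection{Relationship with the Literature}

Muralidharan, Romero and W\"uthrich (2025) document the size distortions that come from dropping interactions in factorial experiments, and consider prior bounds on their magnitude as one remedy. Ketz and McCloskey (2021) and Cox (2024) use sign restrictions to shorten CIs for a given estimator and covariance matrix. We take from Ketz and McCloskey the goal of validity everywhere together with shortness where the restrictions bind, and the device of intersecting CIs built from regressions of different sizes. We treat the design as a choice and let the number of nuisance parameters grow exponentially. Twinam (2017) uses known complementarity for identification. Recent work on factorial experiments includes Chen (2026), on randomization inference in fractional designs, and Wen et al.\ (2026), on policy selection.

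Low (1997), Cai and Low (2004) and Armstrong and Koles\'ar (2018) give limits on the adaptivity of CIs. Armstrong, Koles\'ar and Kwon (2020) and Cai and Guo (2017) show that regression CIs generally cannot adapt to the magnitude or the sparsity of unsigned coefficients. Shape restrictions are known to restore some adaptivity (Cai, Low and Xia, 2013; Kwon and Kwon, 2020). Theorems \ref{thm:upper} and \ref{thm:lower} give a setting in which one CI adapts to magnitude and sparsity together.

A response for which all pairs are substitutes is a submodular set function, and we use several ideas from that literature. Such a function has an additive minorant that is exact at the empty and the full set (Edmonds, 1970). If it is non-negative, its average is at least a quarter of its maximum (Feige, Mirrokni and Vondr\'ak, 2011). These two facts already imply that the contrast in Proposition \ref{prop:basic} bounds the distance to \emph{some} additive function. Proposition \ref{prop:basic} gives a bound for the least squares fit, using a concavity property from Calinescu et al.\ (2011). The last step in the proof of Proposition \ref{prop:graph} is a standard self-bounding argument (see Feldman, Kothari and Vondr\'ak, 2013). Without signs, a response known to be within $\epsilon$ of additive can be learned from polynomially many cells only to within $\epsilon\sqrt m$, up to a logarithmic factor (Chierichetti et al., 2015; Feige, Feldman and Talgam-Cohen, 2017). With substitutes the factor $\sqrt m$ disappears.

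Our designs also have precedents. The basic contrast resembles the center-point curvature check of response surface methods (Box and Wilson, 1951). The design for general patterns resembles the screening design of Cotter (1979), and randomized fractions go back at least to Ehrenfeld and Zacks (1961). We are not aware of earlier work that obtains valid adaptive CIs from such designs.

\subsection{Outline of Paper}

Section \ref{sec:normal} works in the normal means problem. It begins with the simplest case, then treats model selection and arbitrary sign patterns. Section \ref{sec:finite} gives a finite-sample version that does not require observations in every cell. All proofs are in Appendix \ref{sec:proofs}.

We write $[m]=\{1,\dots,m\}$ with $m\ge2$, $\one=(1,\dots,1)$, and $x^T=\prod_{j\in T}x_j$. The $p$-quantile of the standard normal distribution is $z_p$. The length of an interval is $|CI|$, and an empty interval has length zero. For a graph $G$ on $[m]$, $|G|$ is the number of edges, and $\Q(G)$ is the set of cliques, including the empty set and the singletons. The constants $c,C>0$ may change from line to line and never depend on $m$, $N$ or $\sigma$.

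\section{Normal Means Large Sample Problem}\label{sec:normal}

A cell is a vector $x\in\{-1,1\}^m$, where $x_j=1$ means that treatment $j$ is given. The mean outcome in cell $x$ is
\[
f(x)=\sum_{T\subseteq[m]}\theta_Tx^T .
\]
This formula extends $f$ to $[-1,1]^m$, where it is affine in each coordinate. The effect of treatment $j$ in the background $x$ is $2\partial_jf(x)$, and the interaction of $i$ and $j$ is $4\partial_i\partial_jf(x)$. A \emph{sign pattern} $s$ assigns $s_{ij}=-1$ to known substitutes, $s_{ij}=1$ to known complements, and $s_{ij}=0$ to the remaining pairs. The parameter space is the convex cone
\[
\F_s=\{f:\ s_{ij}\,\partial_i\partial_jf(x)\ge0\text{ for all }i\ne j\text{ and all cells }x\}.
\]
By multilinearity the same inequalities hold on all of $[-1,1]^m$.

For a graph $G$, let $\M_G$ be the span of $\{x^Q:Q\in\Q(G)\}$. These are the responses in which only pairs joined in $G$ interact. Put
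\[
L_Gf(x)=\sum_{Q\in\Q(G)}\theta_Qx^Q,\qquad \dist(f,\M_G)=\min_{g\in\M_G}\|f-g\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the maximum over cells. For the graph with no edges we drop the subscript, so that $\M$ is the additive model and $Lf$ is the population short regression. Let $G_0$ be the graph of unsigned pairs. Then $\M_{G_0}$ is the part of $\F_s$ on which every restriction binds.

A \emph{design} is a finite list of arms, with cells $x_{(a)}$ and positive shares $\mu_a$ that sum to one. We observe independent
\[
Y_a\sim\mathcal N\big(f(x_{(a)}),\,\tau^2/\mu_a\big),\qquad \tau=\sigma/\sqrt N ,
\]
with $\tau$ known. The design may be randomized, but it may not depend on outcomes. This is the large sample problem for arm means. It also includes every nonsequential Gaussian experiment with $N$ units, which has $N$ arms of share $1/N$. Fix $\alpha\in(0,1/2)$. A CI for a given target is \emph{honest} if its coverage is at least $1-\alpha$ at every $f\in\F_s$.

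\subsection{Basic Intuition}

Suppose that all pairs are substitutes. The case of complements follows on changing the sign of the outcome. Define
\[
\Delta(f)=2\theta_\emptyset-f(\one)-f(-\one).
\]
The coefficient $\theta_\emptyset$ is the mean outcome when each treatment is given independently with probability one half. So $\Delta$ measures the curvature of the mean outcome across the treatment probabilities $0$, $1/2$ and $1$. Interactions that share a sign cannot cancel in it.

\begin{proposition}\label{prop:basic}
If all pairs are substitutes, then $0\le\Delta(f)\le4\dist(f,\M)$, and for every cell $x$ and treatment $j$,
\[
-\Delta(f)\le f(x)-Lf(x)\le\tfrac12\Delta(f),\qquad |2\partial_jf(x)-2\theta_j|\le\Delta(f).
\]
\end{proposition}

Fix $w\in(0,1)$. The \emph{augmented design} spreads a share $w$ evenly over all cells, and gives a share $(1-w)/2$ to each of two further arms at $\one$ and $-\one$. It yields independent estimators
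\begin{equation}\label{eq:est}
\hat\theta_T\sim\mathcal N(\theta_T,\tau^2/w),\qquad Y_\pm\sim\mathcal N\big(f(\pm\one),\,2\tau^2/(1-w)\big).
\end{equation}
Let $\hat L(x)=\hat\theta_\emptyset+\sum_j\hat\theta_jx_j$ and $\hat\Delta=2\hat\theta_\emptyset-Y_+-Y_-$. By Proposition \ref{prop:basic}, $\hat L(x)-\hat\Delta$ is biased downward for $f(x)$ and $\hat L(x)+\hat\Delta/2$ is biased upward. Hence, with $z=z_{1-\alpha/2}$,
\begin{equation}\label{eq:simple}
\left[\hat L(x)-\hat\Delta-z\tau\sqrt{\tfrac{m+1}{w}+\tfrac4{1-w}},\ \ \hat L(x)+\tfrac12\hat\Delta+z\tau\sqrt{\tfrac{m+4}{w}+\tfrac1{1-w}}\right]
\end{equation}
is an honest CI for $f(x)$.

If additivity were known, the short regression would give a CI of length $2z\tau\sqrt{m+1}$. No design gives least squares a smaller maximum variance (Kiefer and Wolfowitz, 1960). At additive $f$, the ratio of the expected length of \eqref{eq:simple} to this benchmark tends to one if $m\to\infty$, $w\to1$ and $m(1-w)\to\infty$. The gain over the long regression is large well before that limit. For $m=10$, $\alpha=0.05$ and $w=2/3$, the expected length at additive $f$ is $20.1\tau$. The short regression gives $13.0\tau$ and the long regression gives $125.4\tau$.

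\subsection{Model Selection with Substitutes}

One large interaction makes \eqref{eq:simple} long. The remedy is to add that interaction to the regression and bound only what remains. This requires a version of Proposition \ref{prop:basic} in which the pairs in a graph $G$ are unrestricted. Let $V_j$ be the set of neighbors of $j$ in $G$, let the integer $d\ge0$ bound the degree of $G$, and define
\begin{align}
\Gamma_G(f)&=-\sum_{j}\ \sum_{\{i,l\}\subseteq V_j,\ \{i,l\}\notin G}\theta_{\{i,l\}},\notag\\
\Delta_G(f)&=3\cdot2^d\,\Gamma_G(f)+2\sum_{Q\in\Q(G),\ |Q|\text{ even}}\theta_Q-f(\one)-f(-\one).\label{eq:DeltaG}
\end{align}
The contrast $\Delta_G$ is linear in $f$. It can be estimated from \eqref{eq:est} without using the $m$ estimated main effects.

\begin{proposition}\label{prop:graph}
Let $G$ have degree at most $d$, and let $\partial_i\partial_jf\le0$ for all pairs $\{i,j\}\notin G$. Then, for a constant $C$ that depends only on $d$,
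\[
\|f-L_Gf\|_\infty\le(d+1)2^d\,\Delta_G(f)\le C\dist(f,\M_G).
\]
\end{proposition}

Thus one contrast measures the worst misspecification of $\M_G$ over all cells, within a factor that does not depend on $m$. The same design serves every $G$.

Now suppose that all signed pairs are substitutes and that $G_0$ has degree at most $d$. Let $\G$ be the set of graphs $G\supseteq G_0$ of degree at most $d$, and write $k_G=|G|-|G_0|$. The target $\psi(f)$ is either a cell mean $f(x)$ or a difference $f(x)-f(x')$. The standard error of $\psi(\hat L)$ is $v_\psi\tau/\sqrt w$. Here $v_\psi=\sqrt{m+1}$ for a cell mean, and $v_\psi=2\sqrt h$ for a difference between cells that differ in $h$ treatments.

\begin{algsub}
Fix $\gamma\in(0,\alpha)$, and put $\kappa=(d+1)2^{d+1}$ and $\gamma_G=\gamma/(4m^{2k_G})$. For $G\in\G$, estimate
\[
b_G^\pm=\psi(L_Gf-Lf)\pm\kappa\,\Delta_G(f)
\]
by substituting the estimators \eqref{eq:est}. Call the estimates $\hat b_G^\pm$ and their standard errors $se_G^\pm$. Report the interval $CI_\psi$ with endpoints
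\begin{gather*}
\psi(\hat L)-z_{1-(\alpha-\gamma)/2}\frac{v_\psi\tau}{\sqrt w}+\max_{G\in\G}\big\{\hat b_G^--z_{1-\gamma_G}\,se_G^-\big\},\\
\psi(\hat L)+z_{1-(\alpha-\gamma)/2}\frac{v_\psi\tau}{\sqrt w}+\min_{G\in\G}\big\{\hat b_G^++z_{1-\gamma_G}\,se_G^+\big\}.\tag*{$\blacksquare$}
\end{gather*}
\end{algsub}

\begin{theorem}\label{thm:upper}
Suppose that all signed pairs are substitutes and that $G_0$ has degree at most $d$. Then $CI_\psi$ is honest. For a constant $C$ that depends only on $(d,\gamma,w)$, and for every $f\in\F_s$,
\begin{equation}\label{eq:oracle}
E_f|CI_\psi|\le2z_{1-(\alpha-\gamma)/2}\frac{v_\psi\tau}{\sqrt w}+C\min_{G\in\G}\Big\{\dist(f,\M_G)+\tau\sqrt{(1+|G|)(1+k_G\log m)}\Big\}.
\end{equation}
\end{theorem}

The search over $\G$ is combinatorial. Stopping it early, even in a data-dependent way, only enlarges the CI and so preserves coverage. Our proof gives a constant $C$ that grows exponentially in $d$.

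To interpret \eqref{eq:oracle}, let all pairs be substitutes. Let $\F(d,k,\epsilon)$ be the set of $f\in\F_s$ with $\dist(f,\M_G)\le\epsilon$ for some graph $G$ that has at most $k$ edges and degree at most $d$. The interactions inside $G$ may be arbitrarily large. On this set the second term of \eqref{eq:oracle} is at most $C\{\epsilon+\tau(1+k\sqrt{\log m})\}$. For cell means this term is negligible as $m\to\infty$ if $k=o(\sqrt{m/\log m})$ and $\epsilon=o(\tau\sqrt m)$. For the effect of one treatment, in any background, the expected length at additive $f$ is $O(\tau)$ however large $m$ is.

For cell means the rate is optimal over all designs.

\begin{theorem}\label{thm:lower}
Let all pairs be substitutes, and fix $d\ge1$ and $0<\zeta<d/(d+1)$. Let $k$ be an integer with $0\le k\le m^\zeta$, and let $0\le\epsilon\le\tau e^{m/16}$. For every design and every family of honest intervals $CI_x$ for $f(x)$,
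\[
\max_x\ \sup_{f\in\F(d,k,\epsilon)}E_f|CI_x|\ \ge\ c\,\big\{\tau\sqrt m+\tau k\sqrt{\log m}+\epsilon\big\},
\]
where $c$ depends only on $(\alpha,d,\zeta)$.
\end{theorem}

The design and the intervals in Theorem \ref{thm:lower} may be tailored to $k$ and $\epsilon$. Algorithm Substitutes attains the bound, up to a constant, for all such $k$ and $\epsilon$ at once.

\subsection{Arbitrary Sign Patterns}

Now let $s$ be arbitrary. Let $\omega$ be the size of the largest clique of $G_0$, and put
\[
D=|\Q(G_0)|=\dim\M_{G_0},\qquad W=\sum_{Q\in\Q(G_0)}2^{|Q|}.
\]
Subsets of cliques are cliques, so $2^\omega\le D$ and $W\le2^\omega D\le D^2$. The next result says that $2W$ cells suffice to bound all the others.

\begin{proposition}\label{prop:sandwich}
For every sign pattern $s$ there are cells $\xi^+_{Q,u}$ and $\xi^-_{Q,u}$, indexed by $Q\in\Q(G_0)$ and $u\in\{-1,1\}^Q$ and depending only on $s$, with the following property. The functions
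\[
f^\pm(x)=\sum_{Q\in\Q(G_0):\ x_j=1\text{ for all }j\in Q}\ \ \sum_{u\in\{-1,1\}^Q}u^Qf(\xi^\pm_{Q,u})
\]
satisfy $f^-\le f\le f^+$ in every cell for all $f\in\F_s$, with equality for all $f\in\M_{G_0}$.
\end{proposition}

The proof constructs the cells recursively. Give each of the $2W$ arms the share $1/(2W)$, estimate $f^\pm(x)$ by substituting the arm means, and report
\begin{equation}\label{eq:general}
\big[\hat f^-(x)-\sqrt2\,z_{1-\alpha/2}W\tau,\ \ \hat f^+(x)+\sqrt2\,z_{1-\alpha/2}W\tau\big].
\end{equation}

To measure the value of a sign pattern, define
\[
\ell(s)=\inf\ \max_x\ \sup_{f\in\M_{G_0}}\frac{E_f|CI_x|}{\tau},
\]
where the infimum is over designs and families of honest CIs for the cell means. The sample size needed for a given precision on $\M_{G_0}$ is proportional to $\ell(s)^2$. If the signed interactions were known to be zero, least squares would attain length $2z_{1-\alpha/2}\tau\sqrt D$.

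\begin{theorem}\label{thm:general}
The following hold with constants that depend only on $\alpha$, and in (ii) also on $d$.
\begin{enumerate}
\item[(i)] For every sign pattern, the CI \eqref{eq:general} is honest and has expected length at most $CW\{\tau+\dist(f,\M_{G_0})\}$. Moreover,
\[
c\sqrt D\ \le\ \ell(s)\ \le\ CW\ \le\ C\,2^\omega D\ \le\ CD^2 .
\]
\item[(ii)] If the signed pairs are all substitutes or all complements, and $G_0$ has degree at most $d$, then $\ell(s)\le C\sqrt D$.
\item[(iii)] For every sufficiently large $m$ there is a pattern with every pair signed, so that $D=m+1$ and $W=2m+1$, for which $\ell(s)\ge c\,m/\log^2m$.
\end{enumerate}
\end{theorem}

So a sample size polynomial in $m$ suffices with known signs exactly when it would suffice with known zeros. Among patterns that sign every pair, parts (ii) and (iii) show that both ends of the range in (i) occur, the upper end up to logarithmic factors. We do not determine the order of $\ell(s)$ for each individual pattern.

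With no signed pairs, $D=2^m$ and the long regression is rate-optimal. Signs of main effects do not change this conclusion. Each of our lower bounds uses a bounded set of responses, and adding $K\sum_jx_j$ to all of them, with $K$ large, makes every treatment beneficial in every background. Such signs help when the main effects are near zero, as in Ketz and McCloskey (2021), but not uniformly over the additive model.

\section{Finite Sample Problem}\label{sec:finite}

Suppose that unit $i$ is assigned to cell $X_i$ and has outcome $y_i=f(X_i)+\varepsilon_i$. Given the assignments, the errors are independent and satisfy $E[e^{t\varepsilon_i}\mid X_1,\dots,X_N]\le e^{t^2\sigma^2/2}$ for all real $t$ and a known $\sigma$. This allows heteroskedasticity. For outcomes in $[0,1]$ one may take $\sigma=1/2$.

The design behind \eqref{eq:general} can be run exactly whenever $N$ is a multiple of $2W$. That CI stays honest if $z_{1-p}$ is replaced by $\sqrt{2\log(1/p)}$. The augmented design needs more care, because it uses all $2^m$ cells.

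\subsection{Implementation}

We replace the full factorial by a random regular fraction. Let $N=n+2n'$, where $n'\ge1$ and $n=2^q\ge2m^{2d+1}$, and put $w=n/N$. Assign $n'$ units to each of $\one$ and $-\one$, and let $Y_\pm$ be their mean outcomes.

Draw $a_1,\dots,a_m\in\mathbb F_2^q$ in turn. Each $a_j$ is uniform on the vectors that are not a sum of at most $2d+1$ of its predecessors, where the empty sum is zero. This excludes at most $m^{2d+1}\le n/2$ vectors. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_m$. Index the remaining $n$ units by $u\in\mathbb F_2^q$, and set
\[
X_{u,j}=\varsigma_j(-1)^{u\cdot a_j},\qquad \hat\theta_T=\frac1n\sum_uX_u^T\,y_u\quad(|T|\le d+1),
\]
where $X_u^T=\prod_{j\in T}X_{u,j}$. Apply Algorithm Substitutes with three changes: double $\kappa$, halve each $\gamma_G$, and replace each $z_{1-p}$ by $\sqrt{2\log(1/p)}$. Standard errors are still computed from \eqref{eq:est}. The third change is unnecessary if the errors are $\mathcal N(0,\sigma^2)$.

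\subsection{Finite-Sample Properties}

\begin{theorem}\label{thm:finite}
Suppose that all signed pairs are substitutes and that $G_0$ has degree at most $d$. There is a constant $C'$, depending only on $(d,\gamma)$, such that the following holds if $d=0$ and $n\ge C'm$, or if $d\ge1$ and $n\ge C'm^{2d+2}$. For every $f\in\F_s$, the CI just described covers $\psi(f)$ with probability at least $1-\alpha$. Its expected length satisfies \eqref{eq:oracle}, with the same replacement of the critical value and a constant $C$ that depends only on $(d,\gamma,w)$.
\end{theorem}

The probability and the expectation include the randomization of the design. With $d=0$, the number of units required is of the same order as the number of coefficients in the short regression.

\appendix
\section{Technical Appendix}\label{sec:proofs}

In the first two proofs we fix a cell $x$ and put $S=\{j:x_j=1\}$. We write $(t,t')$ for the point with coordinates $t$ on $S$ and $t'$ on $S^c$, so that $x=(1,-1)$.

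\begin{proof}[Proof of Proposition \ref{prop:basic}]
Let $R=f-Lf$, $a=-R(-\one)$ and $b=-R(\one)$, so that $\Delta=a+b$. Both $R$ and its gradient vanish at the origin, and each $\partial_jR$ is nonincreasing in every coordinate. Hence $R$ is nonincreasing on $[0,1]^m$ and nondecreasing on $[-1,0]^m$. This gives $-b\le R\le0$ on the first set and $-a\le R\le0$ on the second. In particular, $a,b\ge0$.

All second derivatives of $(t,t')\mapsto R(t,t')$ are non-positive. The sign of the cross derivative gives
\[
R(1,-1)\ge R(1,0)+R(0,-1)-R(0,0)\ge-a-b .
\]
Concavity in each argument gives
\[
R(1,-1)\le2R(1,0)-R(1,1)\le b,\qquad R(1,-1)\le2R(0,-1)-R(-1,-1)\le a .
\]
So $-\Delta\le R\le\min\{a,b\}\le\Delta/2$ in every cell. By monotonicity of $\partial_jR$,
\[
-b-\min\{a,b\}\le2\partial_jR(\one)\le2\partial_jR(x)\le2\partial_jR(-\one)\le\min\{a,b\}+a ,
\]
so $|2\partial_jR(x)|\le\Delta$. Finally, $\Delta$ vanishes on $\M$ and $|\Delta(g)|\le4\|g\|_\infty$ for every $g$.
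\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Let $R=f-L_Gf$. For $\{i,l\}\notin G$ we have $\partial_i\partial_lR=\partial_i\partial_lf\le0$. In this proof $E$ denotes the average over cells. For every $T\supseteq\{i,l\}$,
\begin{equation}\label{eq:coef}
|\theta_T|=\big|E[x^{T\setminus\{i,l\}}\partial_i\partial_lf]\big|\le E|\partial_i\partial_lf|=-\theta_{\{i,l\}} .
\end{equation}

\emph{Step 1: decomposing the gradient.} Let $h_j$ be $\partial_jR$ with all coordinates outside $V_j$ set to zero. It is a sum of at most $2^d$ terms $\theta_{U\cup\{j\}}x^U$, where $U\subseteq V_j$ contains a pair that is not in $G$. By \eqref{eq:coef},
\[
\sum_j\|h_j\|_\infty\le\eta:=2^d\,\Gamma_G(f).
\]
Put $g_j=\partial_jR-h_j$. Call the coordinates outside $V_j\cup\{j\}$ \emph{remote}. The function $g_j$ is nonincreasing in the remote coordinates and vanishes when they are all zero. So, whatever the coordinates in $V_j$, we have $g_j\le0$ if the remote coordinates are non-negative and $g_j\ge0$ if they are non-positive.

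We also use an elementary bound. If $\phi\ge0$ is affine on $[-1,1]$ and $\nu\in[0,1)$, then $\phi(\nu)\ge\frac{1-\nu}2\max\phi$. Applying this one coordinate at a time, a non-negative multilinear $\phi$ on a cube of dimension at most $d$ satisfies
\begin{equation}\label{eq:harnack}
(1-\nu)^d\phi(p)\le2^d\phi(p')
\end{equation}
whenever $p'$ is obtained from $p$ by setting some coordinates to $\nu$.

\emph{Step 2: three paths.} Let $g_S=\sum_{j\in S}g_j$, and define $g_{S^c}$ likewise. By Step 1, the quantities
\[
I_1=-\int_0^1g_S(t,0)\,dt,\qquad I_2=-\int_0^1g_{S^c}(1,t)\,dt,\qquad I_3=\int_{-1}^0g_{S^c}(0,t)\,dt
\]
are non-negative. We integrate $\nabla R$ along three paths from the origin, where $R=0$. Each coordinate moves a distance of one along each path, so the $h_j$ contribute at most $\eta$ in absolute value.

The path $(0,0)\to(1,0)\to(1,1)$ gives $I_1+I_2\le b:=\eta-R(\one)$. On the path $(0,0)\to(0,-1)\to(-1,-1)$ the $g_j$ contribute a non-positive amount on the second leg, so $I_3\le a:=\eta-R(-\one)$. In particular $a,b\ge0$, and \eqref{eq:DeltaG} says that $\Delta_G=a+b+\eta$. The path $(0,0)\to(1,0)\to(1,-1)$ gives
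\begin{equation}\label{eq:path}
\Big|R(x)+I_1+\int_{-1}^0g_{S^c}(1,t)\,dt\Big|\le\eta .
\end{equation}

\emph{Step 3: the remaining integral.} Fix $j\in S^c$ and $t\in[-1,0]$, and start from the point $(1,t)$. Lowering the remote coordinates in $S$ to zero weakly increases $g_j$. It also makes $g_j$ a non-negative function of the coordinates in $V_j$. Then \eqref{eq:harnack} with $\nu=0$, applied to the coordinates in $V_j\cap S$, gives
\[
g_j(1,t)\le2^dg_j(0,t).
\]
Alternatively, raising the remote coordinates in $S^c$ to $\nu\in[0,1)$ weakly increases $-g_j$ and makes it a non-negative function of the coordinates in $V_j$. Then \eqref{eq:harnack}, applied to the coordinates in $V_j\cap S^c$, gives
\[
-(1-\nu)^dg_j(1,t)\le-2^dg_j(1,\nu).
\]
Sum both bounds over $j\in S^c$ and integrate over $t$, and integrate the second over $\nu$ as well. This yields
\[
-(d+1)2^dI_2\le\int_{-1}^0g_{S^c}(1,t)\,dt\le2^dI_3 .
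\]
With \eqref{eq:path} we obtain $-b-2^da-\eta\le R(x)\le(d+1)2^db+\eta$. This proves the first inequality.

\emph{Step 4: the second inequality.} Subtracting an element of $\M_G$ changes neither $\Delta_G(f)$ nor the hypothesis on $f$. We may therefore assume that $\|f\|_\infty=\dist(f,\M_G)=:\epsilon$. Partition $[m]$ into at most $d+1$ sets that contain no edge of $G$, and let $V$ be one of them. For a cell $x$, let $x^{(j)}$ be $x$ with coordinate $j$ flipped.

Flip in turn those $j\in V$ with $x_j=1$ and $f(x)>f(x^{(j)})$. Since these treatments are substitutes, flipping $j$ lowers $f$ by at least $f(x)-f(x^{(j)})$. The total decrease is at most $2\epsilon$. The same argument applies to those $j\in V$ with $x_j=-1$. Hence $\sum_{j\in V}\{f(x)-f(x^{(j)})\}_+\le4\epsilon$. The average of the $j$th term over cells is $E|\partial_jf|$, so
\[
J:=\sum_{j=1}^mE|\partial_jf|\le4(d+1)\epsilon .
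\]
Now $|\theta_T|\le E|\partial_jf|$ whenever $j\in T$. Each treatment lies in at most $2^d$ cliques, and in the pair of at most $d^2$ terms of $\Gamma_G$. Therefore $\Delta_G(f)\le3\cdot2^dd^2J+2^{d+1}J+4\epsilon\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every $G\in\G$ contains $G_0$, so Proposition \ref{prop:graph} applies to it and gives
\[
|\psi(f-L_Gf)|\le2\|f-L_Gf\|_\infty\le\kappa\Delta_G(f).
\]
Thus $b_G^-\le\psi(f)-\psi(Lf)\le b_G^+$. At most $(m^2/2)^k$ graphs have $k_G=k$, so $\sum_G\gamma_G\le\gamma/2$. Hence, with probability at least $1-\gamma$,
\[
\hat b_G^--z_{1-\gamma_G}se_G^-\le b_G^-\quad\text{and}\quad b_G^+\le\hat b_G^++z_{1-\gamma_G}se_G^+\qquad\text{for all }G\in\G .
\]
With probability at least $1-\alpha+\gamma$, we have $|\psi(\hat L)-\psi(Lf)|\le z_{1-(\alpha-\gamma)/2}v_\psi\tau/\sqrt w$. The CI covers on the intersection of these events.

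The functionals $b_G^\pm$ and $\Delta_G$ involve $f(\pm\one)$, $\theta_\emptyset$, at most $2^d|G|$ cliques of size two or more, and at most $d|G|$ pairs from $\Gamma_G$. All weights are bounded by a constant that depends only on $d$. So their estimators have standard errors at most $C\tau\sqrt{1+|G|}$. Also $z_{1-\gamma_G}\le\sqrt{2\log(1/\gamma_G)}\le C\sqrt{1+k_G\log m}$. For any fixed $G\in\G$,
\[
|CI_\psi|\le2z_{1-(\alpha-\gamma)/2}\frac{v_\psi\tau}{\sqrt w}+2\kappa|\hat\Delta_G|+z_{1-\gamma_G}(se_G^++se_G^-).
\]
Take expectations and use $0\le\Delta_G(f)\le C\dist(f,\M_G)$.
\end{proof}

The lower bounds in Theorems \ref{thm:lower} and \ref{thm:general} use the following lemma, which adapts the argument of Pratt (1961).

\begin{lemma}\label{lem:pratt}
Let $f_0\in\F_s$ and $A,B>0$. For each cell $y$, let $g_y$ satisfy $f_0+g_y\in\F_s$ and $g_y(y)\ge A$. Suppose that $2^{-m}\sum_yg_y(x)^2\le B^2$ for every cell $x$. Then, for every design and every family of honest CIs,
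\[
\max_yE_{f_0}|CI_y|\ge c_\alpha A\min\{1,\tau/B\},\qquad c_\alpha=(1-\alpha)^2/2 .
\]
If $f_0=0$, the right side may be replaced by $c_\alpha\tau A/B$.
\end{lemma}

\begin{proof}
Let $\|g\|_\mu^2=E\sum_a\mu_ag(x_{(a)})^2$, where the expectation is over the randomization of the design. Averaging over $y$ shows that $\|g_y\|_\mu\le B$ for some $y$. For this $y$, let $0\le t\le(1-\alpha)\min\{1,\tau/B\}$. Then $f_0+tg_y\in\F_s$ by convexity, and the Kullback--Leibler divergence between its data distribution and that of $f_0$ is $t^2\|g_y\|_\mu^2/(2\tau^2)$. By Pinsker's inequality the total variation distance is at most $(1-\alpha)/2$. So under $f_0$, the interval $CI_y$ contains $f_0(y)+tg_y(y)$ with probability at least $(1-\alpha)/2$. Integrate over $t$. If $f_0=0$, first multiply every $g_y$ by $\tau/B$, which is allowed because $\F_s$ is a cone.
\end{proof}

For any sign pattern, take $f_0=0$ and $g_y(x)=\sum_{Q\in\Q(G_0)}x^Qy^Q$. Then $A=D$ and $B^2=D$, so
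\begin{equation}\label{eq:dim}
\max_yE_0|CI_y|\ge c_\alpha\tau\sqrt D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound for each of the three terms separately. The term $\tau\sqrt m$ follows from \eqref{eq:dim}.

\emph{The term $\epsilon$.} Assume $\epsilon>0$, and define on cells
\[
f_0(x)=-\epsilon\,(x'\one/m)^2,\qquad g_y(x)=\epsilon\,(x'y/m-1/2)_+^2 .
\]
Every interaction of $f_0$ equals $-8\epsilon/m^2$. The function $t\mapsto(t-1/2)_+^2$ has a $2$-Lipschitz derivative, so every interaction of $g_y$ is at most $8\epsilon/m^2$ in absolute value. Hence $f_0\in\F(d,k,\epsilon)$ and $f_0+g_y\in\F_s$. Lemma \ref{lem:pratt} applies with $A=\epsilon/4$ and, by Hoeffding's inequality, $B=Ae^{-m/16}$. It gives the lower bound $c_\alpha\min\{\epsilon/4,\tau e^{m/16}\}=c_\alpha\epsilon/4$.

\emph{The term $\tau k\sqrt{\log m}$.} We may assume that $m$ is large and $k\ge m^{1/4}$, since otherwise $k\sqrt{\log m}\le C\sqrt m$. Let $H=[m]\setminus[k]$ and $h=|H|\ge m/2$. Draw $\pi_1,\dots,\pi_k$ independently and uniformly from $H$, and set
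\[
f_\pi(x)=-\rho\sum_{i=1}^kx_ix_{\pi_i},\qquad\rho^2=(1-\zeta)\tau^2(\log m)/8 .
\]
Always $f_\pi\in\F_s$. Also $f_\pi\in\F(d,k,0)$ except with probability at most $k^{d+1}/h^d=o(1)$.

Let $\mathbf Y$ be the data generated by $f_\pi$, including the realized design. Draw a cell $y$ by taking $y_H$ uniform and independent of $(\pi,\mathbf Y)$, and setting $y_i=y_{\pi_i}$ for $i\le k$. Call the joint distribution $P_1$. Let $P_0$ be the distribution in which $y$ is replaced by an independent copy.

We first bound the mutual information $I(y;\mathbf Y)$ under $P_1$. The vector $y_H$ is independent of $\mathbf Y$. Given $y_H$, the variable $y_i$ is independent of $\pi_{-i}$, which determines $y_1,\dots,y_{i-1}$. The chain rule therefore gives
\[
I(y;\mathbf Y)\le\sum_{i=1}^kI(y_i;\mathbf Y\mid y_H,\pi_{-i}).
\]
Condition on $\pi_{-i}$ and on the design. Let $p_l$ be the density of the outcomes when $\pi_i=l$, let $\bar p=h^{-1}\sum_lp_l$, and let $q_l=p_l/(h\bar p)$ be the posterior probability of $\pi_i=l$. The conditional mean of $y_i$ given $(\mathbf Y,y_H,\pi_{-i})$ is $\sum_{l\in H}q_ly_l$. The Kullback--Leibler divergence of a random sign from a uniform sign is at most its squared mean. So the $i$th term is at most the expectation of $(\sum_lq_ly_l)^2$, and conditionally
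\[
E\Big(\sum_lq_ly_l\Big)^2=E\sum_lq_l^2=\frac1{h^2}\sum_l\int\frac{p_l^2}{\bar p}\le\frac1{h^3}\sum_{l,l'}\int\frac{p_l^2}{p_{l'}}\le\frac{e^{4\rho^2/\tau^2}}h .
\]
Here the first equality uses the independence of $y_H$ and $(q_l)$. The first inequality uses the convexity of $1/t$. The last holds because the responses behind $p_l$ and $p_{l'}$ differ by at most $2\rho$ in every cell. Hence $I(y;\mathbf Y)\le2m^{-(1-\zeta)/2}$. By Pinsker's inequality, the distributions of $(y,\mathbf Y)$ under $P_0$ and $P_1$ are $o(1)$ apart in total variation.

Under $P_1$ we have $f_\pi(y)=-k\rho$. So honesty gives $P_0(-k\rho\in CI_y)\ge1-\alpha-o(1)$. Honesty also gives $P_0(f_\pi(y)\in CI_y)\ge1-\alpha$. Under $P_0$ and given $y$, the terms $y_iy_{\pi_i}$ are independent with means $y_ih^{-1}\sum_{l\in H}y_l$. Thus the second moment of $f_\pi(y)$ is at most $\rho^2(k+k^2/h)$, and $P_0(|f_\pi(y)|>k\rho/2)=o(1)$.

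It follows that, with $P_0$-probability at least $1-2\alpha-o(1)$, both $f_\pi\in\F(d,k,0)$ and $|CI_y|\ge k\rho/2$. Since $y$ is independent of $(\pi,\mathbf Y)$ under $P_0$, some cell $y$ and some $f_\pi\in\F(d,k,0)$ satisfy $E_{f_\pi}|CI_y|\ge ck\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sandwich}]
We use induction on the number of treatments. With no treatments there is one cell and the claim is trivial. In general,
\[
f(x)=f(-\one)+\sum_{j:\,x_j=1}\big\{f(x_1,\dots,x_{j-1},1,-1,\dots,-1)-f(x_1,\dots,x_{j-1},-1,-1,\dots,-1)\big\}.
\]
The $j$th difference is nondecreasing in $s_{ij}x_i$ for each $i<j$ with $s_{ij}\neq0$. So it weakly increases if we set $x_i=s_{ij}$ for all such $i$. It then has the form $g_{j,1}-g_{j,-1}$, where $g_{j,\pm1}$ is $f$ with $x_j=\pm1$ and all coordinates outside $U_j=\{i<j:s_{ij}=0\}$ held at values that depend only on $s$ and $j$.

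Each $g_{j,\pm1}$ satisfies the restrictions of $s$ on $U_j$. By the induction hypothesis,
\[
f(x)\le f(-\one)+\sum_{j:\,x_j=1}\big\{g_{j,1}^+(x_{U_j})-g_{j,-1}^-(x_{U_j})\big\}=:f^+(x).
\]
Each nonempty clique of $G_0$ is uniquely its largest element $j$ together with a clique in $U_j$. Hence $f^+$ has the stated form. To obtain $f^-$, set $x_i=-s_{ij}$ instead and use $g_{j,1}^--g_{j,-1}^+$. Both $f^\pm$ are linear in $f$. If $f\in\M_{G_0}$, the bounds apply to both $f$ and $-f$, so they are equalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) Each $\hat f^\pm(x)$ is a signed sum of at most $W$ independent arm means of variance $2W\tau^2$. So its standard error is at most $\sqrt2W\tau$, and Proposition \ref{prop:sandwich} shows that \eqref{eq:general} is honest. The linear functional $f^+(x)-f^-(x)$ vanishes on $\M_{G_0}$ and is at most $2W\|f\|_\infty$ in absolute value. It is therefore at most $2W\dist(f,\M_{G_0})$, which gives the length bound and $\ell(s)\le CW$. The lower bound is \eqref{eq:dim}.

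(ii) Change the sign of the outcome if necessary. Apply Theorem \ref{thm:upper} with $w=1/2$ and $\gamma=\alpha/2$, and take $G=G_0$ in \eqref{eq:oracle}. The claim follows since $|G_0|\le dm/2$ and $D\ge m+1$.

(iii) By Bertrand's postulate there is a prime $p$ between $m/(2\log_2m)$ and $m/\log_2m$. Put $r=\lfloor\log_2\{p^2/(8m)\}\rfloor$ and $\lambda=p^22^{-r}$. For large $m$,
\[
2\le r\le p,\qquad rp\le m,\qquad8m\le\lambda\le16m,\qquad\frac{m}{64\log_2^2m}\le2^r\le\lambda .
\]
Label $rp$ of the treatments by $[r]\times\mathbb F_p$. Consider the $p^2$ lines $\Lambda=\{(t,a+bt):t\in[r]\}$ with $a,b\in\mathbb F_p$. Two distinct lines share at most one treatment.

For each line choose signs $\varsigma^\Lambda\in\{-1,1\}^\Lambda$. Set $s_{ij}=\varsigma_i^\Lambda\varsigma_j^\Lambda$ for distinct $i,j\in\Lambda$, and $s_{ij}=1$ for all other pairs. This is well defined because a pair lies on at most one line. The indicator
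\[
\chi_\Lambda(x)=\prod_{i\in\Lambda}\frac{1+\varsigma_i^\Lambda x_i}2
\]
belongs to $\F_s$. If all signs are drawn independently and uniformly, then for each $x$ the count $\sum_\Lambda\chi_\Lambda(x)$ is binomial with mean $\lambda$. By Chernoff's bounds it lies outside $[\lambda/2,2\lambda]$ with probability at most $2e^{-\lambda/8}\le2e^{-m}$. Since $2^{m+1}e^{-m}<1$, we can fix the signs so that the count lies in $[\lambda/2,2\lambda]$ for every cell.

Apply Lemma \ref{lem:pratt} with $f_0=0$ and $g_y(x)=\sum_\Lambda\chi_\Lambda(y)\chi_\Lambda(x)$. We may take $A=\lambda/2$. For uniform $y$, the mean of $\chi_\Lambda(y)\chi_{\Lambda'}(y)$ is $2^{-r}$ if $\Lambda=\Lambda'$ and at most $2^{1-2r}$ otherwise. So
\[
2^{-m}\sum_yg_y(x)^2\le2\lambda2^{-r}+4\lambda^22^{1-2r}\le10\lambda^24^{-r}=:B^2 .
\]
Thus $\ell(s)\ge c_\alpha A/B\ge c\,2^r\ge c\,m/\log^2m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
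Write $a_U=\sum_{j\in U}a_j$. The average of $X_u^U$ over $u$ is $\varsigma^U$ if $a_U=0$ and zero otherwise. By construction, $a_U\ne0$ whenever $1\le|U|\le2d+2$. For any nonempty $U$, conditioning on the predecessors of its largest element gives $P(a_U=0)\le2/n$.

The regressors $X^T$ with $|T|\le d+1$ are therefore orthogonal in the sample, and
\[
\hat\theta_T=\theta_T+\delta_T+\frac1n\sum_uX_u^T\varepsilon_u,\qquad\delta_T=\sum_{U\ne\emptyset:\ a_U=0}\varsigma^U\theta_{T\triangle U}.
\]
Given the design, the part of any linear combination of the $\hat\theta_T$ and $Y_\pm$ that is due to the errors is sub-Gaussian. Its scale is the standard error computed from \eqref{eq:est}. It remains to control the aliasing terms $\delta_T$.

Let $r_*=\min_{G\in\G}\|f-L_Gf\|_\infty$, and let $R=f-L_Gf$ for a minimizing $G$. Take any $\phi=\sum_{|T|\le d+1}c_Tx^T$. If $|U|\ge2d+3$ and $|T|\le d+1$, then $T\triangle U$ is too large to be a clique. So $\sum_Tc_T\theta_{T\triangle U}$ is the coefficient of $x^U$ in $\phi R$. The variables $\varsigma^U$ are orthonormal and independent of the $a_j$. By Parseval's identity,
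\begin{equation}\label{eq:alias}
E\Big(\sum_Tc_T\delta_T\Big)^2\le\frac2n\,2^{-m}\sum_x\phi(x)^2R(x)^2\le\frac{2r_*^2}n\sum_Tc_T^2 .
\end{equation}

Let $Z$ be the absolute value of the aliasing term in $\psi(\hat L)$, plus the sum of $|\delta_T|$ over the sets with $|T|\le d+1$ and $|T|\ne1$. Let $M$ be the number of these sets. Then $M=1$ if $d=0$, and $M\le(m+1)^{d+1}$ in general. By \eqref{eq:alias} and Minkowski's inequality,
\[
(EZ^2)^{1/2}\le(2\sqrt m+M)\,r_*\sqrt{2/n}.
\]
The weights in $b_G^\pm$ are bounded and do not involve main effects. So for every $G\in\G$, the aliasing terms in $\psi(\hat L)+\hat b_G^\pm$ and in $\hat\Delta_G$ are at most $C_dZ$ in absolute value, where $C_d$ depends only on $d$. If $C'$ is large enough, Chebyshev's inequality gives $P(C_dZ>r_*)\le\gamma/2$, and also $EZ\le r_*$. (If $r_*=0$, then $Z=0$ almost surely.)

Because $\kappa$ has been doubled, Proposition \ref{prop:graph} now leaves a margin. For every $G\in\G$,
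\[
\psi(Lf)+b_G^-\le\psi(f)-r_*,\qquad\psi(Lf)+b_G^+\ge\psi(f)+r_* .
\]
On the event $C_dZ\le r_*$ this margin absorbs the aliasing terms. As in the proof of Theorem \ref{thm:upper}, the error terms exceed their critical values with total probability at most $(\alpha-\gamma)+\gamma/2$. Coverage is therefore at least $1-\alpha$.

For any fixed $G\in\G$,
\[
E|\hat\Delta_G|\le\Delta_G(f)+C_d\,r_*+C\tau\sqrt{1+|G|},
\]
and $r_*\le\|f-L_Gf\|_\infty\le C\dist(f,\M_G)$. The length bound now follows as in the proof of Theorem \ref{thm:upper}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.

Armstrong, T. B., Koles\'ar, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Box, G. E. P. and Wilson, K. B. (1951). On the experimental attainment of optimum conditions. \emph{Journal of the Royal Statistical Society, Series B}, 13.

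Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics}, 45.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics}, 32.

Cai, T. T., Low, M. G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41.

Calinescu, G., Chekuri, C., P\'al, M., and Vondr\'ak, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40.

Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.

Chierichetti, F., Das, A., Dasgupta, A., and Kumar, R. (2015). Approximate modularity. \emph{Proceedings of FOCS}.

Cotter, S. C. (1979). A screening design for factorial experiments with interactions. \emph{Biometrika}, 66.

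Cox, G. F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach.

Ehrenfeld, S. and Zacks, S. (1961). Randomization and factorial experiments. \emph{Annals of Mathematical Statistics}, 32.

Feige, U., Feldman, M., and Talgam-Cohen, I. (2017). Approximate modularity revisited. \emph{Proceedings of STOC}. arXiv:1612.02034.

Feige, U., Mirrokni, V. S., and Vondr\'ak, J. (2011). Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40.

Feldman, V., Kothari, P., and Vondr\'ak, J. (2013). Representation, approximation and learning of submodular functions using low-rank decision trees. \emph{Proceedings of COLT}.

Ketz, P. and McCloskey, A. (2021). Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222.

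Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12.

Kwon, K. and Kwon, S. (2020). Adaptive inference in multivariate nonparametric regression models under monotonicity. arXiv:2011.14219.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25.

Muralidharan, K., Romero, M., and W\"uthrich, K. (2025). Factorial designs, model selection, and (incorrect) inference in randomized experiments. \emph{Review of Economics and Statistics}, 107.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56.

Twinam, T. (2017). Complementarity and identification. \emph{Econometric Theory}, 33.

Wen, X., Chen, X., Sun, W. W., and Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

\endgroup
\end{document}
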